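# Worst-Case Damping Limits for Event-Triggered Linear Port-Hamiltonian Systems under In-Order Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much port damping guarantees the stability of two stable linear port-Hamiltonian systems, of total dimension $n$, joined by a periodic event-triggered link that delivers packets in order. Let $h$ be the sampling period, $\tau_M$ the maximum delay, and $\nu=2+\tau_M/h$. For a fixed triggering threshold below one and large $n$ and $\nu$, the worst-case requirement is $(\min\{n,\nu\}\min\{n,\log_n(n\nu)\})^{1/4}$, up to a factor $O(\log^2 n)$. For $\nu\ge e^n$ its exact order is $\sqrt n$, and damping of this order suffices for every sampling period and delay bound. Any criterion that treats sampling and delay as one arbitrary delay bounded by $h+\tau_M$ needs damping of order $n$ in the worst case.

## I. Introduction

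Port-Hamiltonian models describe a physical system through its energy, its lossless internal couplings and its dissipation. An ideal interconnection of two such systems cannot create energy, whatever the couplings are. A digital link can, and the dissipation must then compensate for it. This paper determines how much dissipation is needed.

Aranda-Escolástico, Colombo, Guinaldo and Visioli [1] gave stability conditions for a periodic event-triggered interconnection with time-varying delays. As in [2], they merge the sampling period $h$ and the delay bound $\tau_M$ into one delay of size at most $\delta_M=h+\tau_M$. Passivity conditions for port-Hamiltonian delay systems were later obtained in [3], [4]. In [5], event-triggered loops are treated through passivity indices, for continuously monitored triggers and delay rates below one.

It is known that the timing structure of a link can reduce conservatism. Sawtooth delays are studied in [6], and asynchronous sampling and holding in [7]. These tests bound the network error through the derivative of the signal, so they depend on the bandwidth of the plant, which damping does not control. The best bound we know that is independent of both bandwidth and delay follows from the peak-gain inequality of Boyd and Doyle [8]. It requires damping proportional to the state dimension $n$.

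We show that order $n$ is optimal for the merged model of [1], but not for the link itself. The table gives the worst-case damping for stable linear subsystems, a fixed threshold $\sigma<1$, and large $n$ and $\nu=2+\tau_M/h$.

| Model | Required damping | Determined up to |
|---|---|---|
| In-order link, $\nu\le n$ | $\nu^{1/4}$ | $O(\log^2n)$ |
| In-order link, $n\le\nu\le e^n$ | $(n\log_n\nu)^{1/4}$ | $O(\log^2n)$ |
| In-order link, $\nu\ge e^n$ | $\sqrt n$ | constants |
| Merged delay, any $\delta_M>0$ | $n$ | constants |

The first three rows are the main contribution. The last is essentially classical and is included for comparison. The upper bounds rest on the fact that an in-order link can compress the oscillations of a signal but cannot multiply them. We therefore prove a small-gain theorem in norms that count oscillations. Such norms and their stopping-time decompositions are standard in analysis [9], [10]. The new estimates concern the action of transfer functions of order $n$ on them.

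Section II formulates the problem. Section III proves the stability conditions, and Section IV constructs the unstable interconnections. Section V concludes.

## II. Port-Hamiltonian Systems and Problem Formulation

### A. Linear port-Hamiltonian systems

Consider systems $\Sigma_1,\Sigma_2$ with energies $H_i=\frac12x_i^\top M_ix_i$ and dynamics
$$\dot x_i=(J_i-R_i)M_ix_i+G_iu_i,\qquad y_i=G_i^\top M_ix_i .$$
The state $\xi=(x_1,x_2)$ has dimension at most $n$, where $n\ge2$. The common port dimension is arbitrary.

**Assumption 1.** For $i=1,2$, we have $J_i=-J_i^\top$, $M_i\succ0$, and $R_i\succeq\rho_iG_iG_i^\top$ with $\rho_i>0$. The matrix $(J_i-R_i)M_i$ is Hurwitz.

We call $\rho=\rho_1\rho_2$ the *damping* of the pair. Since $\dot H_i\le u_i^\top y_i-\rho_i|y_i|^2$, the transfer functions satisfy $\|P_i\|_\infty\le1/\rho_i$. Multiplying both $M_i$ by a constant rescales time and preserves Assumption 1.

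### B. Problem description: in-order event-triggered interconnection

Write $y=y_1$, and set $u_1=-y_2$ and $u_2=\hat y$. The first transmission occurs at $t_0=0$. The time $t_{k+1}$ is the first multiple $t$ of $h$ after $t_k$ at which
$$|y(t_k)-y(t)|^2\ge\sigma|y(t)|^2 .$$
If $\bar y(t)$ denotes the last value sent up to time $t$, then
$$|\bar y(t)-y(t)|\le\sqrt\sigma\,|y(t)|,\qquad t=0,h,2h,\dots\tag{1}$$
Packet $k$ arrives at time $t_k+\tau_k$, with $0\le\tau_k\le\tau_M$. The signal $\hat y$ holds the newest packet received, and is zero before the first arrival.

**Assumption 2.** The arrival times $t_k+\tau_k$ are nondecreasing.

**Remark 1.** Assumption 2 is implicit in the holding intervals of [1]. A receiver enforces it by discarding overtaken packets, which then count as arriving together with the packet that overtook them. A weight $\Omega\succ0$ in the trigger is absorbed by using the port matrices $G_1\Omega^{1/2}$ and $G_2\Omega^{-1/2}$.

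We call the loop *stable* if, for some constant $C$, every admissible trajectory satisfies $|\xi(t)|\le C|\xi(0)|$ and $\xi(t)\to0$.

**Problem statement.** Given $n,h,\tau_M,\sigma$, find the infimum $\rho^*$ of the values $\rho$ for which every loop satisfying Assumptions 1–2 with damping $\rho$ is stable.

Throughout, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and
$$\nu=2+\tau_M/h,\qquad \Phi=\big(\min\{n,\nu\}\,\min\{n,\log_n(n\nu)\}\big)^{1/4}.$$

## III. Damping Design

We first recall two known results. We then prove a bilinear estimate and deduce the stability condition.

**Lemma 1** (from [8], [11], [12]). *Let $L$ be a strictly proper transfer matrix with a Hurwitz realization of order at most $n$, impulse response $l$, and $\|L\|_\infty\le1$. Then*
$$\int_0^\infty\|l\|\,dt\le2n,\qquad\int_0^\infty t\|l\|_F^2\,dt\le n,\qquad\int_{\mathbb R}\|L'(\mathrm i\omega)\|\,d\omega\le2\pi n .$$

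Indeed, the Hankel singular values are at most one. The first integral is at most twice their sum, and the second equals the sum of their squares. For the third, apply the rational Bernstein inequality [12] to $u^*Lv$ for unit vectors $u,v$. It gives $\|L'(\mathrm i\omega)\|\le|B'(\mathrm i\omega)|$, where $B$ is the Blaschke product with the poles of the realization.

**Lemma 2** (Montgomery and Vaughan [13]). *Let $E\subset\mathbb Z$ be finite, and let $0<D_k\le\operatorname{dist}(k,E\setminus\{k\})$ for $k\in E$. The matrix with zero diagonal and other entries $\sqrt{D_kD_{k'}}/(k'-k)$ has norm at most $3\pi/2$.*

In this section we take $h=1$. Let $W$ be the least power of two with $W\ge\nu$, and call $I_q=[qW,(q+1)W)$ a *window*. For a vector function $f$ and a vector measure $\beta$, define
$$\|f\|_*^2=\sum_q\sup_{I_q}|f|^2,\qquad\|\beta\|_*^2=\sum_q\sup_{U\subset I_q}|\beta(U)|^2,\qquad\|\beta\|_{\rm var}^2=\sum_q|\beta|(I_q)^2,$$
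where $U$ ranges over intervals. Step functions are right-continuous.

**Lemma 3.** *Let $L$ be as in Lemma 1 and let $m,m'\ge1$. Let $f$ be a compactly supported step function with at most $m$ jumps per window. Let $\beta$ be finitely supported on $\mathbb Z$, with at most $m'$ atoms per window. Suppose $\|f\|_*,\|\beta\|_*\le1$, and put $m_-=\min\{m,m'\}$ and $m_+=m+m'$. Then*
$$\mathcal E=\Big|\int(l*f)^\top d\beta\Big|$$
*is at most an absolute constant times each of the following:*

- (a) $nm_-$;
- (b) $m_++(nm_-)^{1/4}m_+^{3/4}$;
- (c) $m_+\log n$;
- (d) $\big(mm_+\log n\,\log(nW)\big)^{1/2}$;
- (e) $m\,(n\log W)^{1/2}$.

*Proof.* Let $\alpha=df$, so that $\|\alpha\|_*\lesssim1$ and $\|\alpha\|_{\rm var}\lesssim m$.

*Step 1: proof of (a).* A direct estimate and summation by parts in each window give
$$\Big|\int g^\top d\beta\Big|\lesssim\min\{m'\|g\|_*,\ \|g\|_*+\|dg\|_{\rm var}\}.\tag{2}$$
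Translations are uniformly bounded in these norms. Hence, for every integrable kernel $k$,
$$\Big|\int(k*f)^\top d\beta\Big|\lesssim m_-\int\|k\|\,dt .\tag{3}$$
With Lemma 1, this proves (a).

*Step 2: decomposition into cells.* In this proof a hat denotes the Fourier transform. We have
$$\mathcal E=\frac1{2\pi}\Big|\int\hat\beta(\omega)^*L(\mathrm i\omega)\hat\alpha(\omega)\frac{d\omega}{\omega}\Big|.\tag{4}$$
Partition the line into cells $[x+kd,x+(k+1)d)$. Taylor expansion in each cell gives
$$\hat\alpha(\lambda/d)=e^{-\mathrm i\lambda x/d}\sum_{p\ge0}\frac{(-\mathrm i\lambda)^p}{p!}\sum_k\alpha_{k,p}e^{-\mathrm i\lambda k},\tag{5}$$
where $\alpha_{k,p}$ is the integral of $((t-x)/d-k)^p$ against $\alpha$ over cell $k$. The integrand is monotone with values in $[0,1]$. Thus $|\alpha_{k,p}|\le\sup|\alpha(U)|$, the supremum being over subintervals of that cell.

The same expansion holds for any finitely supported measure $\mu$. Taking $x=0$ and $d=W$, Parseval's identity gives
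$$\int_{|\omega|\le1/W}|\hat\mu|^2d\omega\lesssim\|\mu\|_*^2/W.\tag{6}$$
Since $\|f\|_2^2\le W$, the frequencies $|\omega|<1/W$ contribute $O(1)$ to (4).

For $j\ge0$, let $d_j=2^{-j}W$, and let band $j$ be $1\le d_j|\omega|<2$. Let $v_j$ be one plus the integral of $\|L'\|$ over that band, so that $\sum_j(v_j-1)\le2\pi n$.

Fix $x\in[0,W)$ and $\theta\in(0,1]$. The cells of length $d_j$ form generation $j$. Call a cell *occupied* if it meets
$$X=\operatorname{supp}\alpha\cup\operatorname{supp}\beta\cup W\mathbb Z .$$
For an occupied cell $I$, let $D_I\ge1$ be the difference in index to the nearest other occupied cell of its generation. Put
$$w_I=D_I^{-\theta}+\operatorname{diam}(X\cap I)/|I|\le2 .$$
If $I\subset x+I_q$ contains an atom of $\alpha$, let $a_I=\sup_{U\subset I_q\cup I_{q+1}}|\alpha(U)|$. Otherwise let $a_I=0$. Define $b_I$ from $\beta$ in the same way. Summing over generation $j$, set
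$$A_j=\sum_I a_I^2w_I\lesssim m,\qquad B_j=\sum_I b_I^2w_I\lesssim m'.$$
Steps 3 and 4 show that
$$\mathcal E\lesssim1+\sum_{j\ge0}v_j^\theta\sqrt{A_jB_j}.\tag{7}$$

*Step 3: distinct cells.* On band $j$, insert (5) for both measures with $d=d_j$. For powers $p,p'$, the pairs of distinct cells contribute a bounded multiple of
$$\frac1{p!\,p'!}\sum_{k\ne k'}\beta_{k',p'}^\top\mathsf T_{k'k}\,\alpha_{k,p},\qquad\mathsf T_{k'k}=\int\varphi(\lambda)e^{\mathrm i\lambda(k'-k)}d\lambda,$$
where $\varphi(\lambda)=\lambda^{p+p'-1}L(\mathrm i\lambda/d_j)\mathbf 1_{1\le|\lambda|<2}$. Restrict $\mathsf T$ to the cells carrying atoms, and set its diagonal to zero.

Parseval's identity gives $\|\mathsf T\|\lesssim2^{p+p'}$. Integration by parts gives
$$\mathsf T_{k'k}=\frac{\mathrm i}{k'-k}\int e^{\mathrm i\lambda(k'-k)}d\varphi(\lambda).$$
The total variation of $\varphi$ is $O(2^{p+p'}v_j)$. With $D=\operatorname{diag}(D_I)$, Lemma 2 therefore yields $\|D^{1/2}\mathsf TD^{1/2}\|\lesssim2^{p+p'}v_j$. By the three-lines theorem,
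$$\|D^{\theta/2}\mathsf TD^{\theta/2}\|\lesssim2^{p+p'}v_j^\theta .$$
After summing over $p,p'$, distinct cells contribute $O(v_j^\theta\sqrt{A_jB_j})$.

*Step 4: equal cells.* Take the first point of $X\cap I$ as the time origin. By summation by parts, the transform of $\alpha|_I$ is $\alpha(I)+O(a_I|\omega|\operatorname{diam}(X\cap I))$, and likewise for $\beta$. The pair $(I,I)$ thus contributes
$$\beta(I)^\top\Big(\int_{\text{band }j}L(\mathrm i\omega)\frac{d\omega}{\omega}\Big)\alpha(I)+O(a_Ib_Iw_I)$$
to the integral in (4).

Group the occupied cells into maximal nested chains with the same set $X\cap I$. Along a chain, $\alpha(I)$ and $\beta(I)$ are constant and the bands are consecutive. Closing the contour with two half-circles in the right half-plane gives
$$\Big\|\int_{a<|\omega|<b}L(\mathrm i\omega)\frac{d\omega}{\omega}\Big\|\le2\pi\qquad(0<a<b).$$
So the main terms of a whole chain total $O(a_Ib_I)$, where $I$ is its largest cell. That cell belongs to generation zero or has an occupied sibling. In both cases $D_I=1$, so $w_I\ge1$. Equal cells therefore contribute $O(\sum_Ia_Ib_Iw_I)$, and Cauchy–Schwarz completes the proof of (7).

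*Step 5: proof of (b)–(d).* A *gap* is a pair of consecutive points of $X$. In generation $j$, let $u$ be its length divided by $d_j$. Charge the gap $u$ if its ends lie in one cell, and $k^{-\theta}$ if their cells are $k\ge1$ apart. Then $w_I$ is at most the total charge of the gaps with an end in $I$.

Choose $x$ uniformly at random. The expected charge is $O(\min\{u,u^{-\theta}\})$, and its sum over $j$ is $O(1/\theta)$. There are $O(m_+)$ gaps per window, so $\sum A_j$ and $\sum B_j$ have expectation $O(m_+/\theta)$.

When $d_j\le1$, a cell contains at most one point of $X$ outside $\operatorname{supp}\alpha$. In these generations $A_j$ involves only the gaps within two steps of an atom of $\alpha$, of which there are $O(m)$ per window. Each of the other $\log_2W$ generations has $A_j\lesssim m$. By Markov's inequality, some $x$ therefore satisfies
$$\sum_jA_j\lesssim\min\{m_+/\theta,\ m(\log W+1/\theta)\},\qquad\sum_jB_j\lesssim m_+/\theta .$$

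For $\theta=1/\log(2n)$ we have $v_j^\theta\lesssim1$, and (7) gives (c) and (d). For $\theta=1/4$, Hölder's inequality bounds the sum in (7) by
$$\Big(\sum v_jA_j\Big)^{1/4}\Big(\sum A_j\Big)^{1/4}\Big(\sum B_j\Big)^{1/2}\lesssim(m_++nm)^{1/4}m_+^{3/4}.$$
Exchanging $A_j$ and $B_j$ gives the same bound with $m'$ in place of $m$. This proves (b).

*Step 6: proof of (e).* Write $l=l_0+l_1+l_2$, where
$$l_0=le^{-t/W}\mathbf 1_{t<1},\qquad l_1=le^{-t/W}\mathbf 1_{t\ge1},\qquad l_2=l\,(1-e^{-t/W}).$$

Let $s_0(t)=\int_0^tl_0$. Apply (b) to $L(s+1/W)$, with a pulse on $[-t,0)$ and one atom at $0$. This gives $\|s_0(t)\|\lesssim n^{1/4}$ for $t\le1$. At an integer $k$,
$$(l_0*f)(k)=s_0(1)f(k-1)+\int_{(k-1,k]}s_0(k-t)\,d\alpha(t).$$
The first term is handled by (2). In the second, each atom of $\alpha$ occurs for only one $k$. Hence $l_0$ contributes $O(mn^{1/4})$.

By Cauchy–Schwarz and Lemma 1, $\int\|l_1\|\lesssim\sqrt{n\log W}$. Thus (3) handles $l_1$.

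The transform of $l_2$ is $L_2(s)=L(s)-L(s+1/W)$. Lemma 1 and $(1-e^{-t/W})^2\le t/W$ give
$$\|L_2\|_\infty\le2,\qquad\int\|L_2'\|\,d\omega\lesssim n,\qquad\int\|L_2\|^2d\omega\lesssim n/W .$$
Partition the frequency axis into intervals $U$ of length $1/W$. These bounds imply $\sum_U\sup_U\|L_2\|^2\lesssim n$. Applying (6) to modulations of $\alpha$ gives $\int_U|\hat\alpha|^2\lesssim m^2/W$.

Consequently $g=l_2*f$ satisfies $\|g'\|_2^2\lesssim nm^2/W$ and $\|g\|_2^2\lesssim W$. Therefore
$$\|g\|_*^2+\|dg\|_{\rm var}^2\lesssim\|g\|_2^2/W+W\|g'\|_2^2\lesssim nm^2,$$
and (2) completes the proof. ∎

We can now state the stability condition.

**Theorem 1.** *Under Assumptions 1–2, for all $n\ge2$, $h>0$, $\tau_M\ge0$ and $\sigma\ge0$,*
$$\rho^*\lesssim(1+\sqrt\sigma)\min\{\sqrt n,\ \Phi\log^2n\}.$$

*Proof.* Let $l$ be the impulse response of $L=P_1P_2$, so that $\|L\|_\infty\le1/\rho$. Then $y=y^0-l*\hat y$, where the free response $y^0$ decays exponentially. For $m\in\mathcal D=\{1,2,4,\dots,W\}$, define
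$$\operatorname{var}_m(g)=\sup_{s_0\le\dots\le s_m}\sum_{i=1}^m|g(s_i)-g(s_{i-1})|,\qquad V_m(g)^2=\sum_q\operatorname{var}_m(g\mathbf 1_{I_q})^2 .$$
Fix a horizon $T\in W\mathbb N$. Let $f$, $z$ and $z^0$ be $\hat y(t)$, $y(\lfloor t\rfloor)$ and $y^0(\lfloor t\rfloor)$, each set to zero outside $[0,T)$.

*The link.* Every packet sent up to time $(q-1)W$ has arrived by time $qW$. On $I_q$, the signal $\hat y$ may first hold $\bar y((q-1)W)$, or zero if $q=0$. It then runs *in order* through some samples from $I_{q-1}\cup I_q$. By (1),
$$V_m(f)\lesssim(1+\sqrt\sigma)V_m(z).\tag{8}$$

*The input.* Let $g=f\mathbf 1_{I_q}$. For $m\in\mathcal D$, define $g^m$ on $I_q$ by starting from zero and resetting to $g$ whenever the error exceeds $\operatorname{var}_m(g)/m$. There are fewer than $m$ resets, so in particular $g^1=0$. Put $g^{2W}=g$, which has $O(W)$ jumps.

Let $f_m=g^{2m}-g^m$ on each window. Then $f=\sum_{m\in\mathcal D}f_m$, and $f_m$ has $O(m)$ jumps per window. Since $\operatorname{var}_{2m}\le2\operatorname{var}_m$,
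$$\|f_m\|_*\le2V_m(f)/m .\tag{9}$$

*The output.* For $g=(z-z^0)\mathbf 1_{I_q}$, write
$$\operatorname{var}_{m'}(g)=\sum_ie_i^\top\big(g(s_i)-g(s_{i-1})\big),\qquad|e_i|\le1.$$
This is an integral against a measure with at most $m'+1$ integer atoms in $I_q$. Its mass on any interval has norm at most two, by telescoping. Weight these measures by $\operatorname{var}_{m'}(g)/V_{m'}(z-z^0)$ and add them. Unless $z=z^0$, this represents $V_{m'}(z-z^0)$ as $|\int(l*f)^\top d\beta|$ with $\|\beta\|_*\le2$.

Put $Z_m=V_m(z)/\sqrt m$. Lemma 3, (8) and (9) give
$$Z_{m'}\le C_0|\xi(0)|+\frac{C(1+\sqrt\sigma)}{\rho}\sum_{m\in\mathcal D}\Gamma(m,m')Z_m.\tag{10}$$
Here $\sqrt{mm'}\,\Gamma(m,m')$ is the least of (a)–(e), $C$ is absolute, and $C_0$ does not depend on $T$ or the delays.

*The loop gain.* Let $r=\max\{m/m',m'/m\}\le W$. Bound (b) gives $\Gamma\lesssim(nr)^{1/4}$ for $r\le n$, and (a) gives $\Gamma\le n/\sqrt r$. Summing over powers of two,
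$$\sum_m\Gamma(m,m')\lesssim\sqrt n .\tag{11}$$

Next put $n_W=\min\{n,W\}$ and $s_W=\log_n(nW)$. Bounds (a), (c) and bounds (d), (e) give, respectively,
$$\Gamma\lesssim\log n\cdot\begin{cases}\min\{\sqrt r,\ n_W/\sqrt r\},&m\ge m',\\ \sqrt{s_W}\,\min\{1,\ \sqrt{n_W/r}\},&m\le m'.\end{cases}$$
Hence, for $0\le\eta\le1/4$,
$$\sum_m\Gamma(m,m')(m'/m)^\eta\lesssim n_W^{1/2-\eta}\log n+n_W^\eta\sqrt{s_W}\log^2n .\tag{12}$$
If $s_W\le n_W$, choose $\eta$ so that $n_W^\eta=(n_W/s_W)^{1/4}$. Then (12) is $O(\Phi\log^2n)$. If $s_W>n_W$, the inequality $s_W\le W$ forces $n_W=n$. In that case $\Phi\gtrsim\sqrt n$, and (11) suffices.

Thus, when $\rho$ exceeds a large multiple of the stated bound, (10) has gain at most $1/2$ in the norm $\max_mm^\eta Z_m$ for a suitable $\eta\in[0,1/4]$. Letting $T\to\infty$ in (8) gives $\|\hat y\|_*\le C_1|\xi(0)|$, with $C_1$ independent of the delays. So $\hat y$ is bounded and tends to zero. It drives a Hurwitz cascade with state $\xi$, and stability follows. ∎

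## IV. Destabilizing Examples

We now show that Theorem 1 is nearly optimal. The plant has slow modes that turn one step into many small oscillations. The link stores these and releases them, in order, as a burst. Fast modes then add up the burst into one large sample.

### A. A dispersive filter

For an integer $Q\ge1$, let
$$F_0(s)=\frac{2s}{(s+1)^2},\qquad F_1(s)=\frac{s^3}{(s+1)^5}\Big(\frac{s-1}{s+1}\Big)^Q .$$
The step response of $F_0$ is $2te^{-t}$. Let $g$ be the step response of $F_1$, and let $\psi(t)=\int_0^tg$.

**Lemma 4.** *The norms $\|g\|_2$ and $\|g'\|_2$ are positive, finite and independent of $Q$. Moreover, for $t\ge0$,*
$$|g(t)|\lesssim\min\{t,1\},\qquad|g(t)|+|g'(t)|\lesssim3^Qe^{-t/2},\qquad|\psi(t)|\lesssim Q^{-1/2}.$$

*Proof.* The modulus $|F_1(\mathrm i\omega)|$ does not depend on $Q$. Plancherel's theorem gives the statement on norms, and Fourier inversion with $g(0)=0$ gives the first bound. Moving the inversion contour to $\operatorname{Re}s=-1/2$ gives the second.

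The inversion integral for $\psi$ has amplitude $u(\omega)=\pm\mathrm i\omega(1+\mathrm i\omega)^{-5}$ and phase $\phi(\omega)=\omega t-2Q\arctan\omega$. Van der Corput's lemma [14, Ch. VIII] states that
$$\Big|\int e^{\mathrm i\phi}u\Big|\lesssim a^{-1/2}\Big(\sup|u|+\int|u'|\Big)$$
on any interval where $|\phi''|\ge a$. On $2^k\le|\omega|\le2^{k+1}$ we have $|\phi''|\gtrsim Q\min\{2^k,2^{-3k}\}$, and the bracket is $O(\min\{2^k,2^{-4k}\})$. Summing over $k\in\mathbb Z$ gives the third bound. ∎

### B. The lower bound for in-order links

**Theorem 2.** *For each $\sigma\in[0,1)$ there are $c_\sigma>0$ and $n_\sigma$ such that $\rho^*\ge c_\sigma\Phi$ whenever $n,\nu\ge n_\sigma$. If also $\nu\ge e^n$, then $\rho^*\ge c_\sigma\sqrt n$. Scalar ports and a first-order $\Sigma_2$ suffice.*

*Proof.* Fix a small $\varepsilon=\varepsilon(\sigma)$ with $1/\varepsilon\in\mathbb N$, and then a large integer $Q_0=Q_0(\sigma)$. Rescale time so that $h=\varepsilon$. For integers $Q\ge Q_0$ and $S\ge1$, put
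$$\Lambda=Q^3,\qquad N_0=10Q/\varepsilon<\Lambda,\qquad N=SN_0,\qquad T=20Q\Lambda^{S-1}.$$
Define $\gamma$ and $\rho$ by
$$\gamma^2=C_\sigma/(S\sqrt Q),\qquad\rho=\rho_1\rho_2=1/(150\gamma).$$
The constant $C_\sigma$ is chosen in Step 4, independently of $Q_0$. Thus $\gamma$ is small when $Q_0$ is large.

*Step 1: the pair.* For large $\lambda$ and $K$, let
$$F(s)=\sum_{j=0}^{S-1}(F_0+F_1)(\Lambda^js)+\sum_{i=1}^NF_0(\lambda^{-2i}s),\qquad P_1=\frac{F}{150\rho_1},\qquad P_2=\frac K{s+\rho_2K}.\tag{13}$$
The system $P_2$ has $J_2=0$, $R_2=\rho_2$, $G_2=1$ and $M_2=K$.

On the imaginary axis, $\operatorname{Re}F_0=|F_0|^2$ and $|F_1|\le|F_0|^2/4$. Also, $|F_0(\mathrm i\omega)|$ lies between one and two times $\min\{|\omega|,1/|\omega|\}$.

At a given frequency, let $a$ be the largest modulus among the $F_0$ terms in (13). Their scales differ by factors of at least two, so their moduli sum to at most $8a$. Hence $|F|\le10a$ and $\operatorname{Re}F\ge3a^2/4$. This gives $\operatorname{Re}P_1\ge\rho_1|P_1|^2$.

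Take a minimal realization $(A,B,C)$ of $P_1$. The Kalman–Yakubovich–Popov lemma gives $M_1\succ0$ with
$$C=B^\top M_1,\qquad A^\top M_1+M_1A\preceq-2\rho_1C^\top C .$$
Setting $G_1=B$ and $J_1-R_1=AM_1^{-1}$ yields Assumption 1. The total dimension is at most $S(Q+5)+2N+1\le30QS/\varepsilon$.

Let $\gamma\chi$ be the step response of $P_1P_2$, extended by zero to negative times. As $K\to\infty$, $\chi'$ converges in $L^1$ to the impulse response of $F$. For large $\lambda$, and then large $K$,
$$\chi(\lambda^{-2i})\ge\tfrac12,\qquad|\chi(\lambda^{-2i-1})|\le\tfrac18\qquad(1\le i\le N),\tag{14}$$
$$\chi(\varepsilon i\Lambda^j)=g(\varepsilon i)+2\varepsilon ie^{-\varepsilon i}+O(1/Q)\qquad(1\le i\le N_0,\ 0\le j<S),\tag{15}$$
$$\chi(\infty)=0,\qquad\int_T^\infty|\chi'|\lesssim1/Q .\tag{16}$$
Indeed, the values in (14) tend to $2/e$ and $0$. In (15), Lemma 4 bounds the terms of index greater than $j$ by $O(Q/\Lambda)$ in total, and those of smaller index by $O(3^Qe^{-5Q})$. The latter bound also gives (16). In both, the second sum in (13) is negligible for large $\lambda$.

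Start from $x_1(0)=G_1$ and $x_2(0)=0$. The free response $y^0$ is then the impulse response of $P_1$. As $\lambda\to\infty$, $y^0(0)$ diverges while $\sup_{t\ge T}|y^0|$ stays bounded. We may therefore assume $|y^0(t)|\le\gamma|y(0)|/Q$ for $t\ge T$.

*Step 2: the delays.* We prescribe increasing *reading* times, which are sampling instants, and corresponding increasing *writing* times. At each writing time, the link delivers all outstanding packets sent up to the corresponding reading time. This respects Assumption 2, and sets $\hat y$ to the value of $\bar y$ at that reading time.

List the times in (15) as $\vartheta_1<\dots<\vartheta_N=T/2$. Cycle $k\ge0$ consists of the following operations.

1. Read $c_k=\bar y(2kT)$, and write it at time $(2k+1)T$.
2. For $i=1,\dots,N$, read $b_i=\bar y((2k+1)T+\vartheta_i)$, and write it at time $(2k+2)T-p_i$.

Here $p_i\in\{\lambda^{-2i},\lambda^{-2i-1}\}$ is chosen in Step 4, after all the $b_i$ are known. Every such choice is decreasing in $i$, and all delays lie in $[T/4,2T]$.

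We prove by induction that
$$|c_k|\ge2^k|y(0)|,\qquad|\hat y(t)|\le|c_k|/2\quad\text{for }t<(2k+1)T.\tag{17}$$
This holds for $k=0$. Assume it for $k$, and put $b_0=c_k$. The jump $d$ of $\hat y$ at time $(2k+1)T$ satisfies $|c_k|/2\le|d|\le3|c_k|/2$. Since $\hat y$ is constant on $[2kT,(2k+1)T)$, (16) gives, for $0\le t\le T$,
$$y((2k+1)T+t)=-\gamma d\chi(t)-\gamma\sum_{i=1}^N(b_i-b_{i-1})\chi(t-T+p_i)+O(\gamma|c_k|/Q).\tag{18}$$

*Step 3: the step produces oscillations.* Fix $j$ in (15). By (1), (15) and (18), the corresponding $N_0$ readings equal $-\gamma du_i$, where
$$u_i=\kappa_i\big(g(\varepsilon i)+e_i\big),\qquad1-\sqrt\sigma\le\kappa_i\le2,\qquad|e_i|\lesssim\varepsilon ie^{-\varepsilon i}+1/Q .$$
In particular $|u_i|\lesssim1$. As $\gamma$ is small, $|b_i|\le|c_k|/2$ for all $i\ge1$.

Let $\Delta_i=\psi(\varepsilon i)-\psi(\varepsilon(i-1))$. The step function with values $g(\varepsilon i)$ is within $\varepsilon\|g'\|_2$ of $g$ in $L^2(0,10Q)$. Also $\sum|e_i|\lesssim1/\varepsilon$. By Lemma 4,
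$$\sum_{i=1}^{N_0}u_i\Delta_i\ge(1-\sqrt\sigma)\int_0^{10Q}g^2-2\varepsilon\|g'\|_2\|g\|_2-O\Big(\frac1{\varepsilon\sqrt Q}\Big)\gtrsim1-\sqrt\sigma,$$
provided $\varepsilon$ is small and $Q_0$ is large.

Summation by parts bounds the same sum by $O(Q^{-1/2})(1+\sum|u_{i+1}-u_i|)$. For large $Q_0$, it follows that $\sum|u_{i+1}-u_i|\gtrsim(1-\sqrt\sigma)\sqrt Q$. Adding the $S$ blocks gives
$$V:=\sum_{i=1}^N|b_i-b_{i-1}|\gtrsim(1-\sqrt\sigma)\,\gamma S\sqrt Q\,|c_k| .$$
We also have $V\ge|b_1-b_0|\ge|c_k|/2$.

*Step 4: the burst produces a large sample.* Choose a sign such that the increments $b_i-b_{i-1}$ of that sign have total modulus at least $V/2$. Take $p_i=\lambda^{-2i}$ for these, and $p_i=\lambda^{-2i-1}$ for the others. By (14) and (18),
$$|y((2k+2)T)|\ge\gamma\Big(\frac V4-\frac V{16}\Big)-O(\gamma|c_k|/Q)\ge\frac{\gamma V}8 .$$
By (1),
$$|c_{k+1}|\gtrsim(1-\sqrt\sigma)^2\gamma^2S\sqrt Q\,|c_k|=(1-\sqrt\sigma)^2C_\sigma|c_k| .$$
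A suitable $C_\sigma$ gives $|c_{k+1}|\ge2|c_k|$, which proves (17) for $k+1$.

The trajectory is therefore unbounded. Scaling it does not change the events, so it can start arbitrarily close to the origin. We have shown that, for some $c'_\sigma>0$,
$$\rho^*\ge c'_\sigma(S^2Q)^{1/4}\quad\text{if}\quad n\ge30QS/\varepsilon\ \text{ and }\ \tau_M/h\ge40Q^{3S-2}/\varepsilon .\tag{19}$$

*Step 5: the parameters.* Let $c=\varepsilon/100$. For large $n$ and $\nu$, each of the following choices has $Q\ge Q_0$ and $S\ge1$, and meets the conditions in (19).

- If $\nu\le n^4$, take $S=1$ and $Q=\lfloor c\min\{n,\nu\}\rfloor$.
- If $\nu>n^4$, take $S=\lfloor\min\{\frac13\log_n\nu,\ cn/Q_0\}\rfloor$ and $Q=\lfloor cn/S\rfloor$. Then $Q^{3S-2}\le\nu/n^2$.
- If $\nu\ge e^n$, take $Q=Q_0$ and $S=\lfloor cn/Q_0\rfloor$. Then $Q^{3S}\le e^{n/2}$.

Up to constants depending on $\sigma$, the first two choices give $S^2Q\ge\Phi^4$, and the third gives $S^2Q\ge n^2$. ∎

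**Remark 2.** These pairs have constant structure matrices and a constant positive definite Hessian, so they satisfy all four assumptions of [1]. Theorem 2 therefore also limits guarantees for the nonlinear class considered there. The examples are very stiff, with many time constants far below $h$, and the constants have not been optimized.

### C. Comparison with the merged delay model

The stability argument of [1] uses the link only through
$$\hat y(t)=y(t-\delta(t))+e(t),\qquad|e(t)|\le\sqrt\sigma\,|y(t-\delta(t))|,\qquad0<\delta(t)\le\delta_M.\tag{20}$$
Define $\rho_\delta^*$ like $\rho^*$, but for all piecewise continuous $\delta,e$ satisfying (20), with the supremum of the initial history in place of $|\xi(0)|$. The next result follows the classical peak-gain argument [8], whose extremal examples also use widely separated time scales.

**Proposition 1.** *Under Assumption 1, for $n\ge5$, $\sigma\ge0$ and $\delta_M>0$,*
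$$(n-4)/9600\le\rho_\delta^*\le2(1+\sqrt\sigma)n .$$

*Proof.* By Lemma 1, the peak gain of the loop is at most $2n(1+\sqrt\sigma)/\rho$. If this is below one, then $y$ is bounded by a multiple of the initial data. The same inequality for $\limsup|y|$ gives $y\to0$. This proves the upper bound.

For the lower bound, keep only the second sum in (13), with $N=\lfloor(n-1)/2\rfloor$. Take $\gamma=32/(N-1)$, $T=\delta_M/3$ and $e=0$. Put $c_k=y(kT)$ and $c_k'=y(kT-T/2)$. Use the initial state of Theorem 2 and a history with $c_0'=0$.

Let $\hat y$ start at $c_0'$. At the times $(k+1)T-p_i$, $i=1,\dots,N$, let it switch alternately to $c_k$ and $c_k'$, and hold it constant otherwise. This satisfies (20) with $\delta\le5T/2$.

Suppose $|c_k|\ge|c_0|$, $|c_k'|\le|c_k|/2$, and $|\hat y|\le|c_k|$ before time $kT$. The next burst has variation $V\ge(N-1)|c_k|/2$. Choosing the $p_i$ as in Step 4 gives
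$$|c_{k+1}|\ge3\gamma V/16-o(1)|c_k|\ge2|c_k|,\qquad|c_{k+1}'|=o(1)|c_k| .$$
Here $o(1)$ accounts for $\int_{T/2}^\infty|\chi'|$ and the free response, and is small uniformly in $k$ for large $\lambda$ and $K$. By induction the trajectory is unbounded. The damping is $\rho=(N-1)/4800\ge(n-4)/9600$. ∎

**Corollary 1.** *Fix $\sigma\ge0$ and $\delta_M>0$. For all large $n$ there is a pair of dimension at most $n$, with damping at least $(n-4)/9600$, that no criterion valid for the model (20) can certify. Under Assumption 2, the same pair is stable for every $h$ and $\tau_M$.*

*Proof.* Take the pair from Proposition 1 and apply Theorem 1. ∎

## V. Conclusions

For stable linear port-Hamiltonian pairs with an in-order link, a fixed threshold $\sigma<1$, and large $n$ and $\nu$, we have determined the worst-case damping up to a factor $O(\log^2n)$. Its supremum over sampling periods and delay bounds has exact order $\sqrt n$. Merging sampling and delay raises the requirement to order $n$, and no better Lyapunov–Krasovskii functional or integral inequality for that model can recover the difference.

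Three questions remain open: the exact logarithmic factors for $\nu<e^n$, lower bounds for $\sigma\ge1$, and upper bounds for nonlinear Hamiltonians.
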